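# A mixing time analysis of genetic algorithms: cutoff for every fitness function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how long the Markov chain of the simple genetic algorithm takes to reach its steady state. The smallest transition probability gives a bound that is exponential in the string length $\gamma$. For a fixed population size $n$, alphabet cardinality $K=2^x$ and mutation rate $\mu$, we show that the true time is $\ln\gamma/(2\ln(1/|\lambda|))+O(1)$, where $\lambda=1-K\mu/(K-1)$. The error term is uniform over all fitness functions and crossover rates. We also bound the spectral gap below independently of the string length and the fitness function, and give examples showing that the bound is close to best possible. As a consequence we find the mutation rates at which binary and higher cardinality codings converge equally fast.

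*Keywords:* Genetic algorithm; Mixing time; Cutoff; Spectral gap; Higher cardinality

## 1. Introduction

A genetic algorithm (GA) repeatedly replaces a population of $n$ strings of length $\gamma$ by means of selection, crossover and mutation. Nix and Vose (1992) described the successive populations as an ergodic Markov chain, so the initial population is eventually forgotten. The number of generations this takes is the mixing time. It tells us when statements about the steady state apply to an actual run.

Aytug, Bhattacharrya and Koehler (1996) computed the smallest entry of the transition matrix for alphabets of cardinality $2^x$. From it they obtained a stopping criterion and a rule for matching the mutation rates of binary and higher cardinality GAs. Aytug and Koehler (2000) and Greenhalgh and Marshall (2000) improved the stopping criterion. Any such criterion must be exponential in $\gamma$, because the optimum may be a needle in a haystack. The smallest entry also gives an exponential bound on the mixing time, by the minorization method (see He and Kang, 1999). Here the needle provides no obstruction. We ask whether any fitness function really makes convergence to the steady state this slow.

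Rapid mixing is known under various restrictions. Vitányi (2000) proposed it as a design principle for GAs and gave a toy example. Dixit, Srivastava and Vishnoi (2012) proved it for a binary model without crossover when $(1-2\mu)\gamma\max f/\min f+1/n<1$, where $f$ is the fitness. This forces the mutation rate $\mu$ to be close to $1/2$. Panageas, Srivastava and Vishnoi (2016) and Karjalainen et al. (2023) obtained $O(\ln n)$ bounds for selection and mutation on a fixed search space. The constants of Karjalainen et al. depend on the fitness ratio and on the ratio of the extreme mutation probabilities, which for a GA is exponential in $\gamma$. Crossover without selection was analyzed by Rabani, Rabinovich and Sinclair (1998) and by Caputo, Labbé and Lacoin (2024). For the full algorithm, Cerf (2014) remarks that the speed of convergence to the steady state is extremely difficult to understand. We know of no earlier bound that holds for all fitness functions at a fixed mutation rate and is subexponential in $\gamma$.

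In this paper we show that, with the other parameters fixed, the mixing time is logarithmic in $\gamma$ for every fitness function. Changing the fitness function or the crossover rate moves it by only a bounded number of generations. The distance to the steady state falls from near 1 to near 0 within a window of bounded length. This behavior is called cutoff, and it is classical for mutation alone (Diaconis, Graham and Morrison, 1990). We also show that the spectral gap has a positive lower bound that does not involve $\gamma$ or $f$.

Section 2 fixes the notation and the model. Section 3 contains the bounds, the examples that limit their improvement, and the comparison of codings. Section 4 summarizes the results and what they leave open.

## 2. Notation

Let

- $K=2^x$ be the cardinality of the alphabet $\{0,\dots,K-1\}$,
- $\gamma\ge2$ be the string length and $\Omega$ the set of all strings,
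- $n\ge2$ be the population size,
- $\chi\in[0,1]$ be the crossover rate and $\mu\in(0,1)$ the mutation rate,
- $f:\Omega\to(0,\infty)$ be the fitness function,
- $\lambda=1-K\mu/(K-1)$ and $a=\min\{\mu/(K-1),\,1-\mu\}$,
- $u$ be the uniform distribution on $\Omega$,
- $\|\varphi\|_{p,\nu}=\left(\sum_z\nu(z)\varphi(z)^p\right)^{1/p}$ for a distribution $\nu$ and a function $\varphi\ge0$,
- $\rho(A)$ be the spectral radius of a matrix $A$,
- $\rho_2(A)$ be the largest modulus of an eigenvalue other than 1 of a positive stochastic matrix $A$, and
- $C$ be an absolute constant, not necessarily the same at each occurrence.

If $\lambda=0$, mutation produces uniform strings and the steady state is reached in one generation. We therefore assume $\lambda\ne0$.

### 2.1. Preliminaries

Given a population $X=(X^1,\dots,X^n)$, the GA produces $n$ children independently. For each child, two parents are drawn independently, $X^i$ being drawn with probability $p_i=f(X^i)/\sum_jf(X^j)$. With probability $1-\chi$ the first parent is copied. Otherwise $h$ is drawn uniformly from $\{1,\dots,\gamma-1\}$, and the first $h$ digits of the first parent are joined to the remaining digits of the second. We call the set of positions taken from the first parent the *mask*. Finally, each digit is independently changed, with probability $\mu$, to a uniformly chosen different digit.

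Let $P$ be the mutation matrix on $\Omega$. Under $P^t$ the digits move independently. Each keeps its value with probability $(1+(K-1)\lambda^t)/K$ and takes any given other value with probability $(1-\lambda^t)/K$. Hence $uP=u$ and

$$\sum_y\frac{P^t(z,y)^2}{u(y)}=\left(1+(K-1)\lambda^{2t}\right)^\gamma. \tag{1}$$

Note also that $a\le1/2$ and $|\lambda|\le1-Ka\le1-2a$.

Let $Q$ be the transition matrix of the populations $X_0,X_1,\dots$, and let $\pi$ be its stationary distribution. Define

$$d(t)=\max_X\|Q^t(X,\cdot)-\pi\|_{TV},\qquad t_{\rm mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\},$$

where $\|\cdot\|_{TV}$ is total variation distance. The function $d$ is nonincreasing. If $Qh=\zeta h$ with $\zeta\ne1$, then $\pi h=0$ and $\|Q^th\|_\infty\le2d(t)\|h\|_\infty$. Thus

$$\rho_2(Q)^t\le2d(t). \tag{2}$$

Nix and Vose (1992) take populations to be multisets. The law of the next ordered population is exchangeable and depends only on the current multiset. The two versions of $Q$ therefore have the same nonzero eigenvalues and the same $d(t)$ for $t\ge1$. We use ordered populations unless we say otherwise.

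Aytug et al. (1996, Theorem 3.1) showed that the smallest entry of $Q$ is $a^{n\gamma}$. Since there are $K^{n\gamma}$ ordered populations, minorization gives

$$d(t)\le\left(1-(Ka)^{n\gamma}\right)^t. \tag{3}$$

As $Ka<1$, this is informative only after exponentially many generations.

## 3. Derivation of the bounds

We first replace the rate in (3) by one that is free of $\gamma$ (Theorem 3.1). A matching lower bound on the mixing time then gives the cutoff (Theorem 3.2). Theorem 3.3 shows that the exponential dependence on $n$ and $1/\mu$ is real, and Theorem 3.4 compares codings.

### 3.1. The mixing time

Put

$$w=1-\chi+\frac{\chi}{n},\qquad \Psi=\frac na+n\ln n+\frac{n\ln n}{a}\ln\frac1w,\qquad t_0=\left\lceil\frac{\ln((K-1)\gamma)}{2\ln(1/|\lambda|)}\right\rceil .$$

**Theorem 3.1.** *There is a number $R\le e^{C\Psi}$, depending only on $n$, $a$ and $\chi$, such that for every string length and every fitness function*

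$$d(t_0+t)\le2e^{-t/R}\quad(t\ge0)\qquad\text{and}\qquad\rho_2(Q)\le e^{-1/R}.$$

**Proof.** Lemmas 3.1 and 3.2 show that after $t_0$ generations selection cannot hold the population in a very small set of strings. Lemmas 3.3 and 3.4 then show that the population can be steered into any set containing half of all strings, with a probability that does not depend on $\gamma$. A median argument turns this into a contraction.

Let $\kappa=a/4$ and $L=n^{2n}$. The first lemma is a hypercontractive inequality of the kind studied by Bonami (1970) and Ahlswede and Gács (1976). We prove it because we need one exponent that serves for all product distributions.

**Lemma 3.1.** *For every product distribution $\nu$ on $\Omega$ and every $\varphi\ge0$,*

$$\|P\varphi\|_{2+2\kappa,\nu}\le\|\varphi\|_{2,\nu P}.$$

**Proof.** Consider first a single digit, with $\varphi$ not identically zero. If $W\ge0$ has mean 1, then $W^\kappa\le1+\kappa(W-1)$. Hence $\mathbb EW^{1+\kappa}\le1+\kappa\operatorname{Var}W$, and so $\|W\|_{1+\kappa}\le1+\kappa\operatorname{Var}W$.

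Let $\Delta=\max\varphi-\min\varphi$. Regard $\psi=P\varphi$ as a random variable under $\nu$, and let $\psi'$ be an independent copy. Then

$$\operatorname{Var}(\psi^2)=\tfrac12\mathbb E\left[(\psi-\psi')^2(\psi+\psi')^2\right]\le2\Delta^2\,\mathbb E\psi^2 .$$

Taking $W=\psi^2/\mathbb E\psi^2$ gives

$$\|\psi\|_{2+2\kappa,\nu}^2\le\mathbb E\psi^2+2\kappa\Delta^2 .$$

Every entry of the one-digit mutation matrix is at least $a$. Keeping only the terms where $\varphi$ is largest and smallest, we get

$$P(\varphi^2)(z)-\psi(z)^2=\sum_yP(z,y)(\varphi(y)-\psi(z))^2\ge\frac{a\Delta^2}{2}=2\kappa\Delta^2 .$$

Averaging over $\nu$ proves the one-digit case.

For longer strings write $\nu=\nu_1\otimes\nu_2$, $P=P_1\otimes P_2$ and $q=2+2\kappa$. By induction on the length and Minkowski's integral inequality,

$$\|P\varphi\|_{q,\nu}\le\Big\|\,\|P_2\varphi\|_{2,\nu_1P_1}\Big\|_{q,\nu_2}\le\Big\|\,\|P_2\varphi\|_{q,\nu_2}\Big\|_{2,\nu_1P_1}\le\|\varphi\|_{2,\nu P}.\qquad\square$$

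It is an old idea that selection adds only a limited amount of information in each generation (Kimura, 1961; Worden, 1995; Hledík, Barton and Tkačik, 2022). We need a form of it that survives crossover.

For a map $\sigma:\{1,\dots,\gamma\}\to\{1,\dots,n\}$, let $X^\sigma$ be the string whose $l$-th digit is the $l$-th digit of $X^{\sigma(l)}$. Constant maps give the members of $X$. For a finite family $\mathcal N$ of product distributions, put $\|\varphi\|_{\mathcal N}=\max_{\nu\in\mathcal N}\|\varphi\|_{2,\nu}$. Call a random population $X$, or its law, *$(D,\mathcal N)$-dominated* if

$$\mathbb E\,\varphi(X^\sigma)\le D\|\varphi\|_{\mathcal N}\quad\text{for all }\sigma\text{ and all }\varphi\ge0 .$$

**Lemma 3.2.** *If $X$ is $(D,\mathcal N)$-dominated, then the next population $Y$ is $\left((LD)^{1/(1+\kappa)},\mathcal NP\right)$-dominated, where $\mathcal NP=\{\nu P:\nu\in\mathcal N\}$.*

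**Proof.** Let $Z$ be the population of children before mutation. Fix $\sigma$ and condition on the $n$ masks, which are independent of $X$. Each of the $L$ possible lists of parent indices determines a map $\sigma'$ such that $Z^\sigma=X^{\sigma'}$ when that list is drawn. For $\psi\ge0$, bound $\psi(Z^\sigma)$ by the sum of $\psi(X^{\sigma'})$ over all lists. This gives

$$\mathbb E\,\psi(Z^\sigma)\le LD\|\psi\|_{\mathcal N}.$$

Given $Z$, the string $Y^\sigma$ has law $P(Z^\sigma,\cdot)$. By Jensen's inequality and the last bound,

$$\mathbb E\,\varphi(Y^\sigma)\le\left(\mathbb E\,(P\varphi)(Z^\sigma)^{1+\kappa}\right)^{1/(1+\kappa)}\le(LD)^{1/(1+\kappa)}\max_{\nu\in\mathcal N}\|P\varphi\|_{2+2\kappa,\nu}.$$

Now apply Lemma 3.1. $\square$

From here on let $D=(4L)^{1/\kappa}$, so that $(LD)^{1/(1+\kappa)}\le D/2$. Let $\mathcal N_t=\{P^t(z,\cdot):z\in\Omega\}$. Every initial law is $(1,\mathcal N_0)$-dominated, so $X_t$ is always $(D,\mathcal N_t)$-dominated. The quantity $\|\varphi\|_{\mathcal N_t}^2=\max_zP^t(\varphi^2)(z)$ is nonincreasing in $t$ and tends to $\|\varphi\|_{2,u}^2$. Starting the chain from $\pi$ therefore gives

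$$\pi\{X^i\in B\}\le D\sqrt{u(B)}\qquad(B\subseteq\Omega). \tag{4}$$

Let $\mathcal C$ be the set of $(D,\mathcal N_{t_0})$-dominated laws, and put $\ell^*=1+4\ln(2nD)$. The set $\mathcal C$ has three properties.

(a) $\xi Q^{t_0}\in\mathcal C$ for every initial law $\xi$. In particular $\pi\in\mathcal C$.

(b) If $\xi\in\mathcal C$, $s\ge1$, and $\xi'$ is a probability distribution with $\xi'\le2\xi Q^s$, then $\xi'\in\mathcal C$.

(c) If $\xi\in\mathcal C$ and $A\subseteq\Omega$ satisfies $u(A^c)\le e^{-\ell^*}$, then $\xi(A^n)\ge1/2$.

Property (a) has just been shown. Property (b) holds because $\xi Q^s$ is $(D/2,\mathcal N_{t_0})$-dominated. For (c), the right side of (1) is at most $e$ when $t=t_0$. By the Cauchy–Schwarz inequality, $P^{t_0}(z,A^c)\le(e\,u(A^c))^{1/2}$. Each member of the population thus lies outside $A$ with probability at most $D(e\,u(A^c))^{1/4}\le1/(2n)$.

Next we remove crossover. Before mutation, a child equals its first parent if there is no crossover or if the same parent is drawn twice. For the parent $X^i$ this has probability $(1-\chi)p_i+\chi p_i^2$. These numbers sum to at least $w$. Let $\tilde p_i$ be their normalization, and define

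$$\tilde Q(X,\cdot)=\Big(\sum_i\tilde p_iP(X^i,\cdot)\Big)^{\otimes n}.$$

Then, entry by entry,

$$Q\ge w^n\tilde Q. \tag{5}$$

To steer $\tilde Q$ we use the following reverse hypercontractive inequality.

**Lemma 3.3.** (Mossel, Oleszkiewicz and Sen, 2013, Corollary 1.11). *Let $T_\vartheta$ be the matrix on $\Omega$ that independently keeps each digit with probability $\vartheta$ and otherwise redraws it uniformly. If $q<p<1$ and $0<\vartheta\le(1-p)/(1-q)$, then $\|T_\vartheta\varphi\|_{q,u}\ge\|\varphi\|_{p,u}$ for every $\varphi>0$.*

**Lemma 3.4.** *There is an integer $r\le C(\ln n)/a$, depending only on $n$ and $a$, with the following property. For every $B\subseteq\Omega$ with $u(B)\ge1/2$ there is a set $A\subseteq\Omega$ such that $u(A^c)\le e^{-\ell^*}$ and*

$$\tilde Q^r(X,B^n)\ge e^{-Cn/a}\quad\text{for all }X\in A^n .$$

**Proof.** We work backwards from $B$ in two steps. The first compares a selected walk with a free one through power means, in the spirit of Georgakopoulos et al. (2019).

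*Step 1.* For $\varphi\ge0$ let $\hat\varphi(X)=\min_i\varphi(X^i)^{2n}$. Let $Y$ have law $\tilde Q(X,\cdot)$ and put $M=\mathbb E\hat\varphi(Y)$. The $Y^i$ are independent and identically distributed, so $v^{2n}\Pr\{\varphi(Y^1)>v\}^n\le M$ for all $v>0$. Therefore

$$\min_iP\varphi(X^i)\le\mathbb E\varphi(Y^1)\le\int_0^\infty\min\{1,M^{1/n}v^{-2}\}\,dv=2M^{1/(2n)}.$$

In other words, $\tilde Q\hat\varphi\ge\widehat{P\varphi/2}$. Iterating from $\varphi=1_B$ gives

$$\tilde Q^m(X,B^n)\ge\Big(2^{-m}\min_iP^m(X^i,B)\Big)^{2n}. \tag{6}$$

Take $m=2\lceil1/(2a)\rceil\le2/a$. Then $0<\lambda^m\le e^{-2}<1/3$ and $P^m=T_{\lambda^m}$. Apply Lemma 3.3 with $p=1/2$ and $q=-1/2$ to positive functions decreasing to $1_B$. It gives

$$\sum_zu(z)P^m(z,B)^{-1/2}\le\frac1{u(B)}\le2 .$$

Let $\ell_0=8/\kappa$ and $A_0=\{z:P^m(z,B)\ge e^{-2\ell_0}/4\}$. Markov's inequality gives $u(A_0^c)\le e^{-\ell_0}$. By (6), $\tilde Q^m(X,B^n)\ge e^{-Cn/a}$ for all $X\in A_0^n$.

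*Step 2.* For $j\ge0$ define

$$\ell_j=\ell_0(1+\kappa/2)^j,\qquad q_j=e^{-\kappa\ell_j/8},\qquad A_{j+1}=\{z:P(z,A_j^c)\le q_j\}.$$

We claim that $u(A_j^c)\le e^{-\ell_j}$ for all $j$. If this holds for $j$, then Markov's inequality and Lemma 3.1 with $\nu=u$ give

$$u(A_{j+1}^c)\le\left(q_j^{-2}u(A_j^c)\right)^{1+\kappa}\le e^{-(1+\kappa)(1-\kappa/4)\ell_j}\le e^{-\ell_{j+1}}.$$

We have $q_j\le e^{-1-j\kappa/2}$, so $\sum_jq_j\le1/\kappa$. For $X\in A_{j+1}^n$,

$$\tilde Q(X,A_j^n)\ge(1-q_j)^n\ge e^{-2nq_j}.$$

Hence $\tilde Q^J(X,A_0^n)\ge e^{-2n/\kappa}$ for every $J$ and every $X\in A_J^n$.

Let $J$ be the least index with $\ell_J\ge\ell^*$. Since $\ell^*/\ell_0\le Cn\ln n$, we have $J\le C(\ln n)/a$. Take $A=A_J$ and $r=m+J$. $\square$

We can now finish the proof of the theorem. The fittest member $z$ of a population $X$ is drawn as all $2n$ parents with probability at least $1/L$. Thus $Q(X,\cdot)\ge L^{-1}P(z,\cdot)^{\otimes n}$. With the constant of Lemma 3.4, put

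$$s=r+1,\qquad p=\frac{w^{nr}e^{-Cn/a}}{2L}\le\frac12 .$$

Let $\xi\in\mathcal C$ and $u(B)\ge1/2$. By (c), (5) and Lemma 3.4, $\xi Q^r(B^n)\ge Lp$. One more generation gives

$$\xi Q^s=p\,\alpha+(1-p)\,\bar\xi, \tag{7}$$

where $\alpha$ is a mixture of the laws $P(z,\cdot)^{\otimes n}$ with $z\in B$, and $\bar\xi$ is a probability distribution. Since $\bar\xi\le2\xi Q^s$, property (b) shows that $\bar\xi\in\mathcal C$.

The law $\alpha$ depends on $\xi$, so (7) is not a minorization by a common measure. Instead we choose $B$ to suit a test function, as in De Giorgi's oscillation argument for elliptic equations. For a real function $h$ on populations let

$$\operatorname{osc}(h)=\sup_{\xi,\xi'\in\mathcal C}(\xi h-\xi'h).$$

Let $H(z)$ be the mean of $h$ under $P(z,\cdot)^{\otimes n}$, and let $H_0$ be a median of $H$ under $u$. Given $\xi,\xi'\in\mathcal C$, apply (7) to $\xi$ with $B=\{H\le H_0\}$ and to $\xi'$ with $B=\{H\ge H_0\}$. The resulting mixtures satisfy $\alpha h\le H_0\le\alpha'h$. Hence

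$$\xi Q^sh-\xi'Q^sh\le(1-p)(\bar\xi h-\bar\xi'h)\le(1-p)\operatorname{osc}(h).$$

So $\operatorname{osc}(Q^sh)\le(1-p)\operatorname{osc}(h)$. Applying this repeatedly to indicator functions and using (a), we obtain

$$d(t_0+t)\le(1-p)^{\lfloor t/s\rfloor}\le2e^{-pt/s}.$$

Take $R=s/p$, which satisfies $\ln R\le C\Psi$. The bound on $\rho_2(Q)$ follows from (2) on letting $t\to\infty$. $\square$

Theorem 3.1 says that selection cannot delay mixing by more than a bounded number of generations. The next result shows that selection cannot hasten it by more than that either.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is a number $W=W(n,K,\mu,\varepsilon)$ such that, for all $\gamma$, $f$ and $\chi$,*

$$\left|\,t_{\rm mix}(\varepsilon)-\frac{\ln\gamma}{2\ln(1/|\lambda|)}\right|\le W.$$

**Proof.** Theorem 3.1 gives $t_{\rm mix}(\varepsilon)\le t_0+\lceil R\ln(2/\varepsilon)\rceil$. Since $w\ge1/n$, the number $R$ is bounded uniformly in $\chi$.

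For the lower bound, start from $n$ copies of the zero string $\mathbf 0$. By Lemma 3.2, $X_t$ is $(D,\{P^t(\mathbf 0,\cdot)\})$-dominated. Under each of $P^t(\mathbf 0,\cdot)$ and $u$, the number of zero digits is binomial. The two success probabilities differ by $(1-1/K)|\lambda|^t\ge|\lambda|^t/2$. Place a threshold midway between the two means. Hoeffding's inequality then gives a set $B$ for which $u(B)$ and $P^t(\mathbf 0,B^c)$ are both at most $\exp(-\gamma\lambda^{2t}/8)$. By domination and (4),

$$d(t)\ge\Pr\{X_t^1\in B\}-\pi\{X^1\in B\}\ge1-2D\exp(-\gamma\lambda^{2t}/16).$$

This exceeds $\varepsilon$ whenever $\gamma\lambda^{2t}>16\ln(2D/(1-\varepsilon))$, and $D$ does not depend on $\gamma$, $f$ or $\chi$. $\square$

These proofs use only two facts about the masks: they are drawn independently of everything else, and each is the full set with probability at least $1-\chi$. Theorems 3.1 and 3.2 therefore hold for multi-point and uniform crossover as well.

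The lower bound in Eq. (1) of Aytug et al. (1996) involves $\rho(Q-Qe_je_j^T)$, where $e_j$ is the $j$-th unit vector. They had no convenient expression for this spectral radius. Theorem 3.1 reduces it asymptotically to a steady state probability, by the usual link between fast mixing and rare states (Aldous, 1982).

**Corollary 3.1.** *Let $Q$ be the matrix on multisets, and fix $n$, $K$ and $\mu$. As $\gamma\to\infty$,*

$$1-\rho(Q-Qe_je_j^T)=(1+o(1))\,\pi_j,$$

*uniformly in $f$, $\chi$ and the population $j$.*

**Proof.** Write $\rho$ for this spectral radius, which is positive. Let $\alpha$ be a corresponding left eigenvector that is a probability distribution. Then $\alpha_j=0$ and $\alpha Q=\rho\alpha+(1-\rho)e_j^T$. Thus $\alpha-\alpha Q=(1-\rho)(\alpha-e_j^T)$. Multiply by $Q^t$, sum over $t\ge0$ and take the $j$-th coordinate. This gives

$$\frac{\pi_j}{1-\rho}=1+\sum_{t\ge1}\left(Q^t(j,j)-(\alpha Q^t)_j\right).$$

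For $t\ge1$, every entry of $Q^t$ is at most $\eta=n!\,(1-a)^{n\gamma}$. The $t$-th term therefore has modulus at most $\min\{\eta,2d(t)\}\le\sqrt{2\eta\,d(t)}$. By Theorem 3.1 the sum is $O(\sqrt\eta\,(t_0+R))$, which tends to 0. $\square$

### 3.2. Sharpness of the rate

Define the worst-case relaxation time

$$R^*=R^*(n,K,\mu,\chi)=\sup_{\gamma,f}\frac1{1-\rho_2(Q)}.$$

Theorem 3.1 shows that it is finite, with $R^*\le1+R$. Part (ii) of the next theorem uses the known fact that several stable fixed points cause slow mixing (Vose and Liepins, 1991; Panageas and Vishnoi, 2016).

**Theorem 3.3.** (i) *There are absolute constants $c,\mu_0>0$ such that $R^*\ge e^{cn/\mu}$ whenever $\mu\le\mu_0$ and $2\le n\le1/\mu$, for all $K=2^x$ and all $\chi$.*

(ii) *If $\chi>0$ and $\mu<(K-1)/K$, there is $c'=c'(K,\mu,\chi)>0$ such that $R^*\ge e^{c'n}$ for all large $n$.*

**Proof.** The chains need not be reversible, so we first record a standard way of passing from slow mixing to an eigenvalue.

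**Lemma 3.5.** *Let $A$ be a positive $k\times k$ stochastic matrix. If $t\ge2k$ and two rows of $A^t$ are at total variation distance at least $1/2$, then*

$$\frac1{1-\rho_2(A)}\ge\frac{t}{8k\ln t}.$$

**Proof.** Let $\Pi=\lim_jA^j$ and $\rho=\rho_2(A)$. The matrix $A-\Pi$ has spectral radius $\rho$ and Frobenius norm at most $2\sqrt k\le t$. Its Schur form is the sum of a diagonal matrix of operator norm $\rho$ and a strictly triangular matrix of norm at most $t$. Any product of these with $k$ or more strictly triangular factors vanishes. Hence

$$\|A^t-\Pi\|=\|(A-\Pi)^t\|\le\sum_{j<k}\binom tjt^j\rho^{t-j}\le kt^{2k}\rho^{t/2}.$$

Some row of $A^t-\Pi$ has $\ell^1$ norm at least $1/2$, so $\|A^t-\Pi\|\ge1/(2\sqrt k)\ge1/t$. Therefore $\rho^{t/2}\ge t^{-4k}$, and $1-\rho\le\ln(1/\rho)\le8k(\ln t)/t$. $\square$

In both cases below we take a limit of fitness functions at fixed $\gamma$ and $n$. This suffices because eigenvalues depend continuously on the matrix.

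*Case (i).* Put $\beta=1-\lambda\in(\mu,2\mu]$, and take $\mu_0$ small enough that $\beta\le1/2$. Let $\gamma=\lceil4\beta^{-3}\rceil$ and $v=\sqrt{\gamma(1-\lambda^2)}\ge2/\beta$. Define

$$g(z)=\frac{\#\{\text{even digits of }z\}-\#\{\text{odd digits of }z\}}{v}.$$

Rank the strings by increasing $|g|$, breaking ties first by the sign of $g$ and then arbitrarily. Take $f=\Lambda^{\rm rank}$ and let $\Lambda\to\infty$. In the limit, all children are independent mutants of the highest ranked member.

Mutation changes the parity of each digit with probability $\beta/2$. The value $g_t$ of $g$ at the highest ranked member is therefore a Markov chain on $\gamma+1$ states. Its transition matrix is positive, and its eigenvalues are eigenvalues of the limiting $Q$.

Given $g_t=y$, the children have values $\lambda y+G_i$, where the $G_i$ are independent and identically distributed. Each $G_i$ has variance 1 and is a sum of independent centered terms of modulus at most $2/v\le\beta$. Since $e^\omega\le1+\omega+\omega^2$ for $|\omega|\le1$,

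$$\mathbb Ee^{\tau G_i}\le e^{\tau^2}\qquad(|\tau|\le1/\beta). \tag{8}$$

In particular $\mathbb Ee^{2|G_i|}\le2e^4$. By Hölder's inequality,

$$\mathbb E\max(G_1,G_2)=\tfrac12\mathbb E|G_1-G_2|\ge\frac{\left(\mathbb E(G_1-G_2)^2\right)^{3/2}}{2\left(\mathbb E(G_1-G_2)^4\right)^{1/2}}\ge2c_1$$

for an absolute constant $c_1\in(0,1)$. Taylor's theorem and the exponential moment bound now give

$$\mathbb Ee^{-\tau_0\max(G_1,G_2)}\le1-2c_1\tau_0+C\tau_0^2\le e^{-c_1\tau_0}$$

for a small absolute constant $\tau_0>0$. The maximum of all the $G_i$ is at least the average of the maxima of $\lfloor n/2\rfloor$ disjoint pairs. So, with $\theta=\tau_0\lfloor n/2\rfloor$,

$$\mathbb Ee^{-\theta\max_iG_i}\le e^{-c_1\theta}. \tag{9}$$

Put

$$b=\frac{c_1}{2\beta},\qquad V(y)=\min\{1,e^{-\theta(y-b)}\},\qquad\eta=e^{-\theta b}+ne^{-b^2/16}.$$

Suppose $y>b$. A child can have a nonpositive value only if its $G_i\le-b/2$. By (8) with $\tau=-b/4$, the probability that some child does so is at most $ne^{-b^2/16}$. Otherwise $g_{t+1}=\lambda y+\max_iG_i$. Also $\lambda y+c_1=\lambda y+(1-\lambda)2b\ge\min\{y,2b\}$. Thus (9) gives

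$$\mathbb E[V(g_{t+1})\mid g_t=y]\le e^{-\theta(\lambda y+c_1-b)}+ne^{-b^2/16}\le V(y)+\eta .$$

The bound $V(y)+\eta$ holds trivially when $y\le b$.

Starting from $g_0=\gamma/v\ge2b$, we get $\Pr\{g_t\le0\}\le\mathbb EV(g_t)\le(t+1)\eta$. The same argument gives $\Pr\{g_t\ge0\}\le(t+1)\eta$ when $g_0=-\gamma/v$. At time $t=\lfloor1/(4\eta)\rfloor-1$ these two laws are at distance at least $1/2$.

Since $n\le1/\mu$, we have $\eta\le e^{-c_2n/\mu}$ for an absolute constant $c_2>0$ when $\mu_0$ is small. Lemma 3.5 with $k=\gamma+1=O(\mu^{-3})$ proves (i).

*Case (ii).* Let $f=1$ at the constant strings $\mathbf 0$ and $\mathbf 1$, and let its common value at all other strings tend to 0. Let $N_0$ and $N_1$ count the copies of these two strings in the population. Put $q=\chi/8$ and $\omega=\mu/((K-1)(1-\mu))<1$.

Suppose $N_1<qN_0$. Each parent is then $\mathbf 1$ with probability less than $q$, and is $\mathbf 0$ otherwise. A child equals $\mathbf 0$ with probability

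$$P_0\ge(1-q)^2(1-\mu)^\gamma,$$

and equals $\mathbf 1$ with probability

$$P_1\le(1-\mu)^\gamma\Big[(1-\chi)q+q^2+\omega^\gamma+\frac1{\gamma-1}\sum_{h=1}^{\gamma-1}\omega^h\Big].$$

The first two terms cover a child that is $\mathbf 1$ before mutation, the third a child that is $\mathbf 0$, and the sum the recombinants with $h$ zeros. Fix $\gamma$ so large that the last two terms total at most $q^2$. Then $qP_0-P_1\ge4q^2(1-\mu)^\gamma$.

By Hoeffding's inequality, the chain leaves $\{N_1<qN_0\}$ in one step with probability at most $e^{-c_3n}$, where $c_3>0$ does not depend on $n$. The same holds for the disjoint set $\{N_0<qN_1\}$. Apply Lemma 3.5 to the matrix on multisets, with $t=\lfloor e^{c_3n}/4\rfloor$ and $k\le(n+1)^{K^\gamma}$. Since $k$ is polynomial in $n$, this proves (ii). $\square$

For fixed $K$, $\mu\le\mu_0$ and $n\le1/\mu$, Theorems 3.1 and 3.3 give

$$\ln R^*=\Theta(n/\mu)\qquad\text{when }\chi=0 .$$

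In the same range, they determine $\ln R^*$ within a factor $O(\ln n)$ for fixed $\chi<1$, and within $O(\ln^2n)$ for $\chi=1$. For fixed $\mu<(K-1)/K$ and $\chi>0$, part (ii) shows that $\ln R^*$ grows linearly in $n$, up to the same factors.

The two theorems also locate the threshold for polynomial mixing. Fix $n$, $K$ and $\chi$, and let $\mu=\mu(\gamma)\in[\gamma^{-1/4},1/4]$. Then $\sup_ft_{\rm mix}(1/4)$ is polynomially bounded in $\gamma$ if and only if $1/\mu=O(\ln\gamma)$. Sufficiency is Theorem 3.1. For necessity, use the construction of Case (i) on the first $\lceil4\beta^{-3}\rceil$ digits and let $f$ ignore the rest. The chain $g_t$ is unchanged, and (2) gives $t_{\rm mix}(1/4)\ge1/(2(1-\rho_2(Q)))$.

### 3.3. Binary and higher cardinality codings

A string of $\gamma$ digits of cardinality $K=2^x$ can also be coded with $x\gamma$ bits. Let $\mu_K$ and $\mu_2$ be the mutation rates of the two GAs. By comparing smallest transition probabilities, Aytug et al. (1996, Theorem 3.3) obtained the matching rate $\mu_K=(2^x-1)\mu_2^x$. This can be smaller than $\mu_2$. When actual mixing times are compared, the answer is different.

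**Theorem 3.4.** *Fix $x\ge2$, $\mu_2<1/2$, $\mu_K<(K-1)/K$, $\varepsilon\in(0,1)$ and the two population sizes. Let $t_2$ and $t_K$ be the values of $t_{\rm mix}(\varepsilon)$ for the two codings. Uniformly over fitness functions and crossover rates,*

$$\lim_{\gamma\to\infty}\frac{t_K}{t_2}=\frac{\ln(1-2\mu_2)}{\ln\left(1-K\mu_K/(K-1)\right)}.$$

*The difference $t_K-t_2$ stays bounded if*

$$\mu_K=\left(2-2^{1-x}\right)\mu_2 .$$

*It tends to $+\infty$ for smaller $\mu_K$ and to $-\infty$ for larger $\mu_K$.*

**Proof.** Apply Theorem 3.2 to each GA, and note that $\ln(x\gamma)=\ln\gamma+O(1)$. The coefficients of $\ln\gamma$ agree exactly when $2\mu_2=K\mu_K/(K-1)$, and the coefficient for cardinality $K$ decreases as $\mu_K$ increases. $\square$

Thus the higher cardinality GA always needs the higher mutation rate to reach its steady state equally soon. Take the example $x=2$, $\mu_2=0.2$ of Aytug et al. (1996). Their two stopping bounds agree at $\mu_K=0.12$. At that rate the mixing time of the quaternary GA is asymptotically $\ln0.6/\ln0.84\approx2.93$ times that of the binary GA. The mixing times agree at $\mu_K=0.3$.

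## 4. Summary

We have shown that a GA with fixed population size, alphabet and mutation rate reaches its steady state after $\ln\gamma/(2\ln(1/|\lambda|))+O(1)$ generations, whatever the fitness function and crossover rate. Its spectral gap is bounded away from zero over all string lengths and all fitness functions. The exponential dependence on $\gamma$ suggested by the smallest transition probability never occurs, while exponential dependence on $n$ and $1/\mu$ does. Binary and $2^x$ cardinality codings mix equally fast when $\mu_K=(2-2^{1-x})\mu_2$.

These results do not say that an optimum is found quickly. By (4), a steady state population contains any given string with probability at most $nDK^{-\gamma/2}$. The bound on the cutoff window is also large for ordinary parameter values, so Theorem 3.2 is a statement about long strings.

Two questions about $R^*$ remain open. We do not know whether the factors of $\ln n$ that accompany crossover in Theorem 3.1 are needed. Nor do we know whether, without crossover and at a fixed mutation rate, $R^*$ grows only polynomially in $n$.
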